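\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Universal Approximation Properties for Multichannel Time-Delay Reservoirs:\\ The Exact Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many physical nodes a time-delay reservoir needs for one fixed device, with only its linear readout trained, to approximate every fading memory functional of a $d$-channel input. Let $T$ be the clock cycle and $\tau$ the delay, and put $K=\lceil T/(\tau-T)\rceil$ for $\tau>T$. For every bounded, non-constant, analytic and Lipschitz activation function, the minimum is $1$ if $\tau\le T$ and $\lceil d/(K-1)\rceil$ if $T<\tau<2T$, while no number of nodes suffices if $\tau\ge 2T$. The time scales of the nodes matter: $p$ nodes with incommensurate relaxation rates serve up to $p(K-1)$ channels, and $p$ identical nodes serve up to $p(K-2)+1$. Within these bounds, a universal input mask is obtained by adding a small Brownian path to a suitable smooth mask. Beyond them, all outputs that a given mask can produce solve one linear partial differential equation in the inputs.
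\end{abstract}

\section{Introduction}\label{sec:intro}

Reservoir computing learns from time series by driving a fixed dynamical system with the data and training only a linear function of its state \cite{jaeger,maass}. Let $D=[-1,1]^d$ be the set of input values. An input history is a sequence
\[
  u=(u_0,u_1,u_2,\ldots)\in U:=D\times D\times\cdots,
\]
where $u_k$ is the value received $k$ steps ago. We give $U$ the product topology, for which it is compact. The target is a function $F\in C(U)$. For bounded inputs, this continuity is the fading memory property \cite{boyd,go}.

A large recurrent network is expensive to build in hardware. Appeltant et al.\ \cite{appeltant} replaced it by one nonlinear node and a delay line, and their design has become a standard one in photonic computing \cite{paquot,brunner}. Each input is held for a clock cycle of length $T$ and multiplied by a $T$-periodic mask. The values of the node at different moments of the cycle, called virtual nodes, then act as the neurons. Several physical nodes can also be combined in this way \cite{rohm}.

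Call $[-kT,-kT+T)$ the $k$-th cycle, and let $k(t)$ be the index of the cycle containing $t$. A time-delay reservoir with $p$ nodes and delay $\tau>0$ is the system
\begin{equation}\label{eq:dde}
  x'(t)=-\Lambda x(t)+\sigma\bigl(Wx(t-\tau)+M(t)u_{k(t)}+b(t)\bigr),\qquad t<T.
\end{equation}
Here $x(t)\in\R^p$, the matrix $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$ holds the relaxation rates $\lambda_i>0$, $W\in\R^{p\times p}$ is the feedback matrix, and the activation function $\sigma$ acts on each component. The mask is the $T$-periodic pair $\omega=(M,b)$, with $M(t)\in\R^{p\times d}$ and $b(t)\in\R^p$. As in \cite{hermans}, it includes a bias signal. The output is read during the current cycle:
\begin{equation}\label{eq:readout}
  H(u)=c_0+\sum_{l=1}^m c_l\cdot x(s_l;u),\qquad s_1,\ldots,s_m\in[0,T].
\end{equation}
The number of virtual nodes can be raised by sampling faster, whereas each physical node is a separate component. We therefore ask for the least $p$ such that, for one fixed choice of $\Lambda$, $W$ and $\omega$, the outputs \eqref{eq:readout} are dense in $C(U)$.

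Most universal approximation theorems for reservoirs concern a family of systems, from which a member is selected after the target is known. This is the case for echo state networks \cite{go,gonon} and for linear cycle reservoirs with polynomial readouts \cite{li}. A single universal reservoir with linear readouts exists on an infinite-dimensional tensor space \cite{ggo}. Ehlers et al.\ \cite{ehlers} recently proved a universality theorem for a quantum device, an atom in front of a mirror. Their survey finds no guarantee for an individual single-node delay reservoir.

The theory of delay reservoirs has mainly addressed other questions. Memory capacities have been computed for linearized or partially linearized models \cite{ghlo,koster}, and a mathematical framework for these systems is developed in \cite{clabaut}. Stelzer et al.\ \cite{stelzer} showed that the linear memory capacity depends strongly on the ratio $\tau/T$. A single node can also emulate a deep feedforward network if it has many delay loops with trained modulations \cite{fit}. Table~\ref{tab:compare} compares the approximation theorems.

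\begin{table}[ht]
\centering\small
\caption{Approximation theorems for fading memory functionals}\label{tab:compare}
\begin{tabular}{llll}
References & Reservoir & Readout & Depends on the target\\ \hline
\cite{go,gonon} & Echo state network & Linear & Reservoir and readout\\
\cite{li} & Linear cycle & Polynomial & Reservoir and readout\\
\cite{ggo} & Infinite tensor space & Linear & Readout\\
Theorems \ref{thm:main}, \ref{thm:identical} & \eqref{eq:dde}, with optimal $p$ & Linear & Readout\\ \hline
\end{tabular}
\end{table}

We answer the question above for all $d$, $T$ and $\tau$. The answer comes from following the signal backwards in steps of length $\tau$. If $\tau>T$, these steps jump over a whole cycle after at most $K=\lceil T/(\tau-T)\rceil$ steps. The input of that cycle can interact with the current input only through the states at the intermediate steps, which are at most $K-1$ vectors in $\R^p$. This suggests the condition $d\le p(K-1)$. To prove it sufficient, we show that linear readouts approximate every nonlinear function of those states. To prove it necessary, we show that lost information cannot be recovered by adding readings from moments at which different cycles are skipped.

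Section~\ref{sec:main} states and proves the two main theorems. Section~\ref{sec:discrete} passes to step masks and finitely many virtual nodes, and Section~\ref{sec:conclusion} concludes. The appendices contain basic facts about \eqref{eq:dde} and about the masks we use.

\section{Universal Approximation Theorem for time-delay reservoirs}\label{sec:main}

\subsection{Definition of a universal mask}

We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the induced matrix norm, and $\one=(1,\ldots,1)^\top$. Analytic means real-analytic. The following is assumed throughout.
\begin{itemize}
\item[(A)] The function $\sigma:\R\to\R$ is bounded, non-constant and analytic, and it has a Lipschitz constant $L$ with $L\|W\|<\min_i\lambda_i$.
\end{itemize}
Admissible functions include $\tanh z$, the Ikeda nonlinearity $\sin^2z$, and the Mackey--Glass nonlinearity $z/(1+z^2)$. The inequality is the usual contraction condition for the echo state property. For the positive results we also need:
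\begin{itemize}
\item[(W)] The matrix $W$ is invertible, and its first row $w$ has no zero entry.
\end{itemize}
For one node, (W) says that the feedback is not zero.

A mask is any bounded measurable function $\omega:[0,T)\to\R^{p\times d}\times\R^p$, extended periodically. We call it continuous if it extends continuously to $[0,T]$, and we give the continuous masks the uniform norm. By Lemma~\ref{lem:solution}, equation \eqref{eq:dde} has a unique bounded solution, and each $x(t)$ is an element of $C(U)^p$.

\begin{definition}[Universal mask]
Let $V(\omega)$ be the closure in $C(U)$ of the set of all outputs \eqref{eq:readout}. The mask $\omega$ is \emph{universal} if $V(\omega)=C(U)$.
\end{definition}

\begin{definition}[Rough mask]\label{def:rough}
A continuous map $\gamma$ from an open interval $I$ to $\R^r$ is \emph{rough} if, for every index $i$, every $\varepsilon>0$ and every open interval $J\subset I$, there are $s,t\in J$ with
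\begin{equation}\label{eq:rough}
  |t-s|+\sum_{k\ne i}|\gamma_k(t)-\gamma_k(s)|<\varepsilon\,|\gamma_i(t)-\gamma_i(s)|.
\end{equation}
If $\tau\notin T\Z$, a continuous mask $\omega$ is called rough when $t\mapsto(\omega(t),\omega(t-\tau))$ is rough on every open interval disjoint from $T\Z\cup(\tau+T\Z)$. This implies that $\omega$ itself is rough on $(0,T)$. If $\tau\in T\Z$, we require only the latter.
\end{definition}

Rough masks form a dense $G_\delta$ set of continuous masks, and a Lipschitz mask plus any non-zero multiple of a Brownian path is almost surely rough (Lemma~\ref{lem:brown}). The notion is a variant of the true roughness of Friz and Shekhar \cite{friz}. Finally, we put
\[
  \delta:=\tau-T,\qquad
  K:=\begin{cases}\lceil T/\delta\rceil, & \tau>T,\\ \infty, & \tau\le T.\end{cases}
\]

\subsection{Main Theorem for general nodes}

\begin{theorem}\label{thm:main}
Assume {\rm(A)}.
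\begin{enumerate}[\rm(i)]
\item If $d>p(K-1)$, then no mask is universal. For every mask $\omega$, some polynomial in $u_0,\ldots,u_K$ lies outside $V(\omega)$.
\item Let $d\le p(K-1)$, let {\rm(W)} hold, and let $\lambda_1,\ldots,\lambda_p$ be linearly independent over $\mathbb{Q}$. Then there is a non-empty open set of continuous masks in which every rough mask is universal. If $\tau\le T$, every rough mask is universal.
\end{enumerate}
\end{theorem}

The conditions on $\Lambda$ and $W$ in (ii) hold for almost every pair allowed by (A). Hence we obtain the following.

\begin{corollary}[Minimum number of nodes]\label{cor:min}
The least $p$ for which some $\Lambda$ and $W$ admit a universal mask is
\[
  p_{\min}=\begin{cases}
    1, & \tau\le T,\\
    \lceil d/(K-1)\rceil, & T<\tau<2T,\\
    \infty, & \tau\ge2T.
  \end{cases}
\]
In particular, a single node with non-zero feedback has a universal mask if and only if $\tau<(1+1/d)\,T$.
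\end{corollary}

\begin{remark}\label{rem:window}
The number of inputs in (i) cannot be reduced. Let $\Lambda$ and $W$ be as in (ii), and let $\tau>T$. Then, for every $d$ and every rough mask, $V(\omega)$ contains all continuous functions of $u_0,\ldots,u_{K-1}$. This is shown in Section~\ref{sec:proof-main}.
\end{remark}

\subsection{Main Theorem for identical nodes}

The condition on the rates in Theorem~\ref{thm:main}~(ii) cannot be dropped. Making the rates equal costs exactly $p-1$ channels.

\begin{theorem}\label{thm:identical}
Assume {\rm(A)} and {\rm(W)}, and let $\Lambda=\lambda I$ and $\tau>T$. Then a universal mask exists if and only if
\[
  d\le p(K-2)+1.
\]
In that case there is a non-empty open set of continuous masks in which every rough mask is universal.
\end{theorem}

\begin{remark}
For $3T/2\le\tau<2T$ we have $K=2$. Then $d$ nodes with incommensurate rates serve $d$ channels, but no number of identical nodes serves two channels.
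\end{remark}

\subsection{Some lemmas}

We repeatedly use the following standard fact. If $\Phi$ is analytic on $\R^k\times\R^l$ and $\nu$ is a finite signed measure with compact support in $\R^l$, then $\int\Phi(\cdot,y)\,d\nu(y)$ is analytic on $\R^k$.

The first lemma allows us to replace a rough mask in an identity by an arbitrary constant.

\begin{lemma}\label{lem:freeze}
Let $\gamma:I\to\R^r$ be rough. Let $h(s,y)$ be analytic in $y\in\R^r$, and suppose that $h$ and all its partial derivatives in $y$ are locally Lipschitz on $I\times\R^r$. If $h(s,\gamma(s))=0$ for all $s\in I$, then $h=0$.
\end{lemma}

\begin{proof}
Fix $s_1\in I$ and an index $i$. Take pairs $s,t$ satisfying \eqref{eq:rough} with $s,t\to s_1$ and $\varepsilon\to0$. Then $\Delta:=\gamma_i(t)-\gamma_i(s)$ is non-zero and tends to $0$, and
\[
  0=h(t,\gamma(t))-h(s,\gamma(s))=\partial_{y_i}h(s,\gamma(s))\,\Delta+O(\varepsilon|\Delta|+\Delta^2).
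\]
Dividing by $\Delta$ gives $\partial_{y_i}h(s_1,\gamma(s_1))=0$. Thus $\partial_{y_i}h$ satisfies the same hypotheses as $h$. By induction, the whole Taylor series of $h(s,\cdot)$ at $\gamma(s)$ vanishes, and analyticity gives $h=0$.
\end{proof}

Call $s_0\in(0,T)$ \emph{regular} if none of the times $t_j:=s_0-j\tau$, $j\ge0$, belongs to $T\Z$. All but countably many points are regular. Given a regular $s_0$, we define the following functions of $u$:
\[
  X_j(s):=x(s-j\tau),\qquad v_j:=u_{k(t_j)}.
\]
Let $I_n$ be the largest open interval around $s_0$ on which $s-j\tau\notin T\Z$ for $0\le j\le n$. For $j\le n$, the map $X_j:I_n\to C(U)^p$ is continuously differentiable whenever the mask is continuous, and
\begin{equation}\label{eq:chain}
  X_j'(s)=-\Lambda X_j(s)+\sigma\bigl(WX_{j+1}(s)+M(s-j\tau)v_j+b(s-j\tau)\bigr).
\end{equation}

The next proof differentiates outputs along trajectories, as in nonlinear observability theory \cite{hermann}. Its last step lets a linear flow turn one fixed ridge function into many, a device used for static inputs by Aizawa, Kimura and Matsui \cite{akm}. Their flow is chosen for the target, whereas ours is the fixed relaxation of the nodes. Monomials are then extracted by differentiating in the weights, as in \cite{leshno}.

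\begin{lemma}\label{lem:observe}
Let {\rm(W)} hold, let $\omega$ be rough, and let $s_0$ be regular. Assume one of the following.
\begin{enumerate}[\rm(a)]
\item The rates $\lambda_i$ are linearly independent over $\mathbb{Q}$, and $\Pi z:=z$.
\item $\Lambda=\lambda I$, $\tau\notin T\Z$, and $\Pi z:=w\cdot z$.
\end{enumerate}
Then $V(\omega)$ contains every continuous function of finitely many of
\begin{equation}\label{eq:data}
  \Pi x(t_1),\ x(t_2),\ x(t_3),\ \ldots,\qquad v_0,\ v_1,\ v_2,\ \ldots.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be a finite signed measure on $U$ that annihilates $V(\omega)$. By the Hahn--Banach and Riesz theorems, it suffices to show that $\mu$ annihilates the functions in question.

For a continuous function $\varphi$ of finitely many variables $z_j\in\R^p$ and $v_j\in\R^d$, let $\langle\varphi\rangle_s$ be its $\mu$-integral after the substitution $z_j=X_j(s)$. Let $\mathcal{A}_n$ be the set of continuous functions of $(\Pi z_1,z_2,\ldots,z_n,v_0,\ldots,v_{n-1})$, so that $\mathcal{A}_0$ consists of the constants. We prove by induction that
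\begin{equation}\label{eq:induction}
  \langle\psi\rangle_s=0\qquad\text{for all }\psi\in\mathcal{A}_n\text{ and }s\in I_n.
\end{equation}
This holds for $n=0$ because $1\in V(\omega)$. Assume it for $n$. Let $\mathcal{G}$ be the vector space of analytic functions $g(z,v)$ on $\R^p\times\R^d$ such that
\[
  \langle\psi\,g(z_{n+1},v_n)\rangle_s=0\qquad\text{for all }\psi\in\mathcal{A}_n\text{ and }s\in I_{n+1}.
\]
We have $1\in\mathcal{G}$. All variables range over bounded sets, so membership in $\mathcal{G}$ can be tested on polynomials $\psi$.

\medskip\noindent\emph{Step 1: an identity with constant masks.}
Take $g\in\mathcal{G}$ and a polynomial $\Psi\in\mathcal{A}_n$, and differentiate $\langle\Psi g\rangle_s=0$ using \eqref{eq:chain}. For each fixed $s$, the derivative of $\Psi$ is an element of $\mathcal{A}_n$ plus the term
\[
  \nabla_{z_n}\Psi\cdot\sigma\bigl(Wz_{n+1}+M(s-n\tau)v_n+b(s-n\tau)\bigr),
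\]
which is zero if $n=0$. In case (b) we use here that $\Pi\Lambda z_1=\lambda\Pi z_1$. The element of $\mathcal{A}_n$ contributes nothing, since $g\in\mathcal{G}$. Therefore
\begin{equation}\label{eq:identity}
\begin{split}
  &\bigl\langle g\,\nabla_{z_n}\Psi\cdot\sigma(Wz_{n+1}+\bar Mv_n+\bar b)\bigr\rangle_s\\
  &\qquad+\bigl\langle\Psi\,\nabla_zg\cdot\bigl(\sigma(Wz_{n+2}+\hat Mv_{n+1}+\hat b)-\Lambda z_{n+1}\bigr)\bigr\rangle_s=0
\end{split}
\end{equation}
on $I_{n+1}$, where $(\bar M,\bar b)=\omega(s-n\tau)$ and $(\hat M,\hat b)=\omega(s-(n+1)\tau)$. Each $X_j$ is bounded and Lipschitz in $s$, so Lemma~\ref{lem:freeze} applies. If $\tau\notin T\Z$, it shows that \eqref{eq:identity} holds for all values of $(\bar M,\bar b)$ and $(\hat M,\hat b)$. If $\tau\in T\Z$, it shows this for all values with $(\bar M,\bar b)=(\hat M,\hat b)$.

\medskip\noindent\emph{Step 2: invariance under a linear vector field.}
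Since $\sigma$ is bounded, there are $\bar\sigma\in\R$ and a sequence $R\to\infty$ along which
\begin{equation}\label{eq:average}
  \frac1{2R}\int_{-R}^{R}\sigma(y+\theta)\,d\theta\to\bar\sigma
\end{equation}
for $y=0$. Changing $y$ alters the left side by $O(|y|/R)$, so the convergence is uniform for bounded $y$. Put $c:=\bar\sigma\Lambda^{-1}\one$ and
\[
  \mathcal{D}g(z,v):=\nabla_zg(z,v)\cdot\Lambda(c-z).
\]
In \eqref{eq:identity}, take $\bar M=\hat M=0$ and $\bar b=\hat b=\theta\one$, and average over $\theta$ as in \eqref{eq:average}. The first term tends to $\bar\sigma\langle g\,\nabla_{z_n}\Psi\cdot\one\rangle_s=0$, and the second tends to $\langle\Psi\,\mathcal{D}g\rangle_s$. Hence $\mathcal{D}\mathcal{G}\subset\mathcal{G}$.

\medskip\noindent\emph{Step 3: ridge functions.}
For $a\in\R^d$ and $\beta\in\R$, put $g_{i,a,\beta}(z,v):=\sigma((Wz)_i+a\cdot v+\beta)$.

Let $n\ge1$ and $g\in\mathcal{G}$, and suppose that $g=1$ or $\tau\notin T\Z$. In \eqref{eq:identity}, let the $i$-th row of $(\bar M,\bar b)$ be $(a,\beta)$ and its other rows be $(0,\theta)$. If $g=1$, the second term vanishes for any $(\hat M,\hat b)$. Otherwise take $(\hat M,\hat b)=(0,\theta\one)$. Averaging over $\theta$, and using $g,\mathcal{D}g\in\mathcal{G}$, leaves
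\[
  \Bigl\langle\frac{\partial\Psi}{\partial z_{n,i}}\,g\,g_{i,a,\beta}\Bigr\rangle_s=0.
\]
Every polynomial in $\mathcal{A}_n$ has the form $\partial\Psi/\partial z_{n,i}$. In case (b) with $n=1$, this is because $w_i\ne0$. Thus $g\,g_{i,a,\beta}\in\mathcal{G}$.

If $n=0$, we differentiate $\int x_1(s)\,d\mu=0$ instead. By \eqref{eq:chain} and Lemma~\ref{lem:freeze}, this gives $g_{1,a,\beta}\in\mathcal{G}$.

We have shown that $g_{1,a,\beta}\in\mathcal{G}$ in all cases. In case (b) with $n\ge1$, the space $\mathcal{G}$ contains the whole unital algebra generated by the functions $g_{i,a,\beta}$.

\medskip\noindent\emph{Step 4: completion of the induction.}
Fix $s\in I_{n+1}$ and $\psi\in\mathcal{A}_n$. Multiply $\mu$ by $\psi$, evaluated at time $s$, and let $\nu$ be the image of this measure under $u\mapsto(y,v)=(X_{n+1}(s)-c,\,v_n)$. For $g\in\mathcal{G}$, the integral in
\begin{equation}\label{eq:flow}
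  \int g(c+e^{-\Lambda t}y,\,v)\,d\nu(y,v)=0\qquad(t\in\R)
\end{equation}
is analytic in $t$, and its $k$-th derivative at $0$ is $\langle\psi\,\mathcal{D}^kg\rangle_s=0$. This proves \eqref{eq:flow}.

Consider case (a). Apply \eqref{eq:flow} to $g=g_{1,a,\beta-w\cdot c}$. For large $t$, Taylor expansion gives the absolutely convergent series over multi-indices
\[
  \sum_{\kappa}e^{-(\kappa_1\lambda_1+\cdots+\kappa_p\lambda_p)t}\,\frac{w^\kappa}{\kappa!}\int y^\kappa\,\sigma^{(\kappa_1+\cdots+\kappa_p)}(a\cdot v+\beta)\,d\nu=0.
\]
The exponents are distinct, and only finitely many lie below any bound. A non-zero term of least exponent would dominate as $t\to\infty$, so every coefficient vanishes. We have $w^\kappa\ne0$, and no derivative of $\sigma$ vanishes identically because $\sigma$ is not a polynomial. Differentiating in $a$ at $a=0$ and choosing $\beta$ suitably, we get $\int y^\kappa v^\alpha\,d\nu=0$ for all multi-indices $\kappa,\alpha$. Hence $\nu=0$.

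In case (b) with $n=0$, the integrand is $\sigma(e^{-\lambda t}w\cdot y+a\cdot v+\beta)$. The same argument, with the single variable $w\cdot y$, shows that $\nu$ annihilates all continuous functions of $(\Pi y,v)$.

In case (b) with $n\ge1$, Step 3 and \eqref{eq:flow} show that $\nu$ annihilates, for each $t$, the unital algebra generated by the functions
\[
  \sigma\bigl(e^{-\lambda t}(Wy)_i+a\cdot v+\beta\bigr).
\]
These functions separate points with different $v$. The matrix $W$ is invertible, and a non-constant continuous function has no arbitrarily small periods. Hence, for large $t$, they also separate points of the compact support of $\nu$ with equal $v$ and different $y$. The Stone--Weierstrass theorem gives $\nu=0$.

In each case, $\mu$ annihilates the product of any $\psi\in\mathcal{A}_n$ with any continuous function of the new variables of $\mathcal{A}_{n+1}$. Such products span a dense subspace on compact sets, so \eqref{eq:induction} holds for $n+1$. The lemma follows by taking $s=s_0$.
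\end{proof}

We next choose the mask so that the quantities \eqref{eq:data} determine the skipped inputs.

\begin{lemma}\label{lem:inject}
Let $T<\tau<2T$, let $W$ be invertible, and let $\Pi$ be a linear map on $\R^p$ of rank $r$. Suppose that $d\le p(K-2)+r$, and let $s_0\in((K-1)\delta,T)$ be regular. Then, for all masks in some non-empty open set $\mathcal{N}$ of continuous masks, the quantities \eqref{eq:data} determine $u\in U$.
\end{lemma}

\begin{proof}
Put $q:=K-1\ge1$, so that $q\delta<s_0<T\le(q+1)\delta$.

\medskip\noindent\emph{Step 1: the skipped cycles.}
Let $\phi_j\in(0,T)$ be the position of $t_j$ in its cycle, so that $\phi_j\equiv s_0-j\delta\pmod T$. A cycle containing none of the $t_j$ lies inside a segment $[t_{j+1},t_j]$. This segment contains a whole cycle if and only if $\phi_j<\delta$. That cycle is then unique, and it begins at $t_{j+1}+\delta-\phi_j$.

Let $\mathcal{J}:=\{j:\phi_j<\delta\}$. Its least element is $q$. If $j\in\mathcal{J}$ and $1\le i\le q-1$, then $\phi_{j-i}=\phi_j+i\delta\in(\delta,T)$. Hence
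\begin{equation}\label{eq:gap}
  j-1,\ldots,j-q+1\notin\mathcal{J}\qquad(j\in\mathcal{J}).
\end{equation}

\noindent\emph{Step 2: choice of the masks.}
Define matrices of sizes $pq\times pq$ and $pq\times p$ by
\[
  A:=\begin{pmatrix}-\Lambda&&&\\ W&-\Lambda&&\\ &\ddots&\ddots&\\ &&W&-\Lambda\end{pmatrix},
  \qquad
  B:=\begin{pmatrix}I\\0\\\vdots\\0\end{pmatrix}.
\]
The matrix $(B,AB,\ldots,A^{q-1}B)$ is block triangular with diagonal blocks $I,W,\ldots,W^{q-1}$, so it is invertible. By Kalman's criterion \cite{sontag}, the Gramian $Q:=\int_0^Te^{At}BB^\top e^{A^\top t}dt$ is invertible.

Let $\hat\Pi$ act on $(\R^p)^q$ as $\Pi$ on the last block and as the identity on the others. Its rank is $p(q-1)+r\ge d$. Choose $\Gamma\in\R^{pq\times d}$ such that $\hat\Pi e^{A\phi_q}\Gamma$ has rank $d$. Then $\Gamma$ also has rank $d$. The smooth function $M_0(t):=B^\top e^{A^\top(T-t)}Q^{-1}\Gamma$ satisfies
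\begin{equation}\label{eq:gamma}
  \int_0^Te^{A(T-t)}BM_0(t)\,dt=\Gamma.
\end{equation}

Let $\varepsilon\in(0,1)$ be small. Since $\sigma$ is bounded, $\inf|\sigma'|=0$, and the zeros of $\sigma'$ are isolated. We can thus choose $z_*\in\R$ such that $\eta:=\sigma'(z_*)$ satisfies $0<|\eta|\le\varepsilon$. Put
\[
  x_*:=\sigma(z_*)\Lambda^{-1}\one,\qquad b_*:=z_*\one-Wx_*.
\]
For the mask $(0,b_*)$, the solution is $x\equiv x_*$ and every argument of $\sigma$ in \eqref{eq:dde} equals $z_*$. For $\rho>0$, let
\[
  \mathcal{N}:=\bigl\{(M,b)\text{ continuous}:\ \|\rho^{-1}M-M_0\|_\infty<\varepsilon,\ \|b-b_*\|_\infty<\rho\bigr\}.
\]
By Lemma~\ref{lem:solution}~(i), we can fix $\rho$ so small that, for all masks in $\mathcal{N}$ and all $t$ and $u$, the arguments of $\sigma$ lie in one interval on which $|\sigma'/\eta-1|\le\varepsilon$.

\medskip\noindent\emph{Step 3: injectivity.}
Take a mask in $\mathcal{N}$, and suppose that $u$ and $\tilde u$ give the same values \eqref{eq:data}. They can differ only on skipped cycles. For $j\in\mathcal{J}$, let $e_j\in\R^d$ be their difference on the cycle inside $[t_{j+1},t_j]$, and let $E:=\sup_j|e_j|$. We show that $E=0$. The constants implied by $O(\cdot)$ below do not depend on $\varepsilon,\eta,\rho$ or $j$.

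For $j\ge1$ and $t\in[0,\tau]$, put $\xi_j(t):=x(t_{j+1}+t;u)-x(t_{j+1}+t;\tilde u)$. Then $\xi_j(0)=0$, and the mean value theorem gives
\begin{equation}\label{eq:difference}
  \xi_j'=-\Lambda\xi_j+\eta\,G_j(t)\bigl(W\xi_{j+1}+h_j\bigr),\qquad\|G_j(t)-I\|\le\varepsilon.
\end{equation}
If $j\in\mathcal{J}$, then $h_j(t)=M(t-\delta+\phi_j)e_j$ for $t\in[\delta-\phi_j,\tau-\phi_j)$. In all other cases $h_j(t)=0$. Let $h_j^0$ be defined in the same way, with $M_0$ in place of $M$.

The number $S:=\sup_{j\ge1}\|\xi_j\|_\infty$ is finite, and \eqref{eq:difference} gives $S=O(|\eta|(S+\rho E))$. For small $\varepsilon$, it follows that $S=O(\varepsilon\rho E)$.

Fix $j\in\mathcal{J}$, and put $\zeta_i:=\xi_{j-i}/(\eta^{i+1}\rho)$ for $0\le i\le q-1$. By \eqref{eq:gap} and \eqref{eq:difference},
\[
  \zeta_0'=-\Lambda\zeta_0+h_j^0+O(\varepsilon E),\qquad
  \zeta_i'=-\Lambda\zeta_i+G_{j-i}W\zeta_{i-1}\quad(i\ge1).
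\]
It follows in turn that each $\zeta_i$ is $O(E)$. Therefore $\zeta=(\zeta_0,\ldots,\zeta_{q-1})$ satisfies $\zeta'=A\zeta+Bh_j^0+O(\varepsilon E)$ and $\zeta(0)=0$. By \eqref{eq:gamma},
\[
  \zeta(\tau)=e^{A\phi_j}\Gamma e_j+O(\varepsilon E).
\]
The block $\zeta_i(\tau)$ is a multiple of $x(t_{j-i};u)-x(t_{j-i};\tilde u)$. Thus $\zeta(\tau)=0$ if $j>q$, and $\hat\Pi\zeta(\tau)=0$ if $j=q$. The matrices $e^{A\phi}\Gamma$ with $0\le\phi\le\delta$, and $\hat\Pi e^{A\phi_q}\Gamma$, have uniformly bounded left inverses. Hence $|e_j|\le C\varepsilon E$ for all $j\in\mathcal{J}$, with $C$ independent of $\varepsilon$. For $\varepsilon<1/C$ this forces $E=0$.
\end{proof}

The last lemma supplies the obstruction. It is the standard dimension count behind Ore's condition \cite{ore} for differential operators. For related results on superpositions with smooth inner functions, see \cite{vitushkin}.

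\begin{lemma}\label{lem:ore}
Let $Y_1,\ldots,Y_R$ be analytic vector fields on a connected open set $\Omega\subset\R^n$, none of them identically zero. Then some polynomial is not a uniform limit on $\Omega$ of sums $f_1+\cdots+f_R$ of smooth functions with $Y_if_i=0$.
\end{lemma}

\begin{proof}
Let $\mathbb{F}$ be the field of fractions of the ring of analytic functions on $\Omega$. The operators $\sum_\alpha c_\alpha\partial^\alpha$ of order at most $N$, with $c_\alpha\in\mathbb{F}$, form an $\mathbb{F}$-vector space $\mathcal{E}_N$ of dimension $\binom{N+n}{n}$. The map $P\mapsto PY_i$ from $\mathcal{E}_{N-1}$ to $\mathcal{E}_N$ is $\mathbb{F}$-linear. It is injective because principal symbols multiply. Its image therefore has codimension
\[
  \binom{N+n-1}{n-1}=\frac{n}{N+n}\dim\mathcal{E}_N.
\]
For $N>(R-1)n$, these $R$ codimensions sum to less than $\dim\mathcal{E}_N$. So there is a non-zero operator $P=P_1Y_1=\cdots=P_RY_R$. After multiplication on the left by a common denominator, $P$ and all $P_i$ have analytic coefficients.

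Every sum in the statement solves $Pf=0$, and so does every uniform limit of such sums, in the sense of distributions. Choose a coefficient $c_\alpha$ of $P$ and a point $y^0$ with $c_\alpha(y^0)\ne0$. The polynomial $f(y)=(y-y^0)^\alpha$ has $Pf(y^0)=\alpha!\,c_\alpha(y^0)\ne0$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

\begin{proof}
(i) Here $K$ is finite, so $\tau>T$. Fix any mask. Set $u_k=0$ for $k>K$, and regard $x(t)$ as a function of $(u_0,\ldots,u_K)$ on the interior $\Omega$ of $D^{K+1}$. By Lemma~\ref{lem:solution}~(ii) it is analytic, and we may differentiate under the integrals below.

For $1\le\ell\le K$, put $a_\ell:=(\ell-1)\delta$ and $J_\ell:=[a_\ell,\min(\ell\delta,T)]$. These intervals cover $[0,T]$. If $s$ is interior to $J_\ell$ and $0\le j<\ell$, then $s-j\tau=-jT+(s-j\delta)$ lies in the $j$-th cycle. Hence, for $s\in J_\ell$ and $j<\ell$,
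\begin{equation}\label{eq:duhamel}
\begin{split}
  X_j(s)={}&e^{-\Lambda(s-a_\ell)}X_j(a_\ell)\\
  &+\int_{a_\ell}^se^{-\Lambda(s-t)}\sigma\bigl(WX_{j+1}(t)+M(t-j\tau)u_j+b(t-j\tau)\bigr)\,dt.
\end{split}
\end{equation}
Moreover $s-\ell\tau\le-\ell T$, so $X_\ell(s)$ does not depend on $u_\ell$.

We seek a vector field $Y_\ell=\sum_{i=1}^dy_i(u)\,\partial/\partial u_{\ell,i}$ such that
\begin{equation}\label{eq:kernel}
  Y_\ell X_1(a_\ell)=\cdots=Y_\ell X_{\ell-1}(a_\ell)=0.
\end{equation}
These are $p(\ell-1)\le p(K-1)<d$ homogeneous linear equations in $d$ unknowns, with analytic coefficients. Solving them over the field of fractions and clearing denominators gives an analytic field $Y_\ell\not\equiv0$.

We have $Y_\ell X_\ell(s)=0$ on $J_\ell$, and $Y_\ell u_j=0$ for $j<\ell$. By \eqref{eq:duhamel}, \eqref{eq:kernel} and downward induction, $Y_\ell X_j(s)=0$ for $j=\ell,\ldots,1$. The case $j=0$ of \eqref{eq:duhamel} now gives
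\begin{equation}\label{eq:killed}
  Y_\ell\bigl(x_i(s)-e^{-\lambda_i(s-a_\ell)}x_i(a_\ell)\bigr)=0\qquad(s\in J_\ell,\ 1\le i\le p).
\end{equation}
The field $Y_0:=\partial/\partial u_{0,1}$ annihilates the constants and $x(a_1)=x(0)$. For $\ell\ge2$ we have $a_\ell\in J_{\ell-1}$. Induction on $\ell$ in \eqref{eq:killed} thus shows that every output \eqref{eq:readout} is a sum $f_0+\cdots+f_K$ of analytic functions with $Y_\ell f_\ell=0$. Lemma~\ref{lem:ore} gives a polynomial outside $V(\omega)$.

(ii) If $\tau\le T$, take any regular $s_0$ and any rough mask. Every cycle contains some $t_j$, so the $v_j$ already determine $u$.

If $\tau>T$, then $d\le p(K-1)$ forces $K\ge2$, that is, $\tau<2T$. Take a regular $s_0\in((K-1)\delta,T)$ and apply Lemma~\ref{lem:inject} with $\Pi=I$ and $r=p$. Take any rough mask in $\mathcal{N}$.

In both situations, the continuous functions of finitely many of the quantities \eqref{eq:data} form a unital algebra that separates the points of $U$. It lies in $V(\omega)$ by Lemma~\ref{lem:observe}~(a), and it is dense in $C(U)$ by the Stone--Weierstrass theorem.
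\end{proof}

For Remark~\ref{rem:window}, take a regular $s_0\in((K-1)\delta,T)$. Then $v_j=u_j$ for $j<K$, and Lemma~\ref{lem:observe}~(a) applies for every $d$.

\subsubsection{Proof of Theorem \ref{thm:identical}}

\begin{proof}
Suppose that $d\le p(K-2)+1$. Then $K\ge2$, so $T<\tau<2T$ and $\tau\notin T\Z$. Take a regular $s_0\in((K-1)\delta,T)$, and apply Lemma~\ref{lem:inject} with $\Pi z=w\cdot z$ and $r=1$. By Lemma~\ref{lem:observe}~(b) and the Stone--Weierstrass theorem, every rough mask in $\mathcal{N}$ is universal. Such masks exist by Lemma~\ref{lem:brown}.

Suppose now that $d>p(K-2)+1$, and keep the notation of the proof of Theorem~\ref{thm:main}~(i). The fields $Y_0$ and $Y_1$ are obtained as before, since \eqref{eq:kernel} is empty for $\ell=1$. For $2\le\ell\le K$ we use one field for each node. Choose an analytic field $Y_{\ell,i}\not\equiv0$ in the directions of $u_\ell$ such that
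\[
  Y_{\ell,i}\bigl(WX_1(a_\ell)\bigr)_i=0,\qquad Y_{\ell,i}X_j(a_\ell)=0\quad(2\le j<\ell).
\]
This is possible because there are $1+p(\ell-2)<d$ equations. Downward induction in \eqref{eq:duhamel} gives $Y_{\ell,i}X_j(s)=0$ on $J_\ell$ for $j=\ell,\ldots,2$. Since $\Lambda$ is scalar, the case $j=1$ of \eqref{eq:duhamel} yields
\[
  Y_{\ell,i}\bigl(WX_1(s)\bigr)_i=e^{-\lambda(s-a_\ell)}\,Y_{\ell,i}\bigl(WX_1(a_\ell)\bigr)_i=0.
\]
For $j=0$, the $i$-th component of \eqref{eq:duhamel} involves $X_1$ only through $(WX_1)_i$. Hence \eqref{eq:killed} holds for this $i$ with $Y_{\ell,i}$ in place of $Y_\ell$. Every output is therefore a sum of analytic functions, each annihilated by one of the finitely many fields $Y_0$, $Y_1$, $Y_{\ell,i}$. By Lemma~\ref{lem:ore}, the mask is not universal.
\end{proof}

\section{Step masks and virtual nodes}\label{sec:discrete}

In experiments, the cycle is usually divided into $N$ equal slots, the mask is constant on each slot, and the state is read once per slot. For a continuous mask $\omega$, let $\omega_N$ be the mask equal to $\omega(iT/N)$ on $[iT/N,(i+1)T/N)$. Let $V_N$ be the space of outputs \eqref{eq:readout} for the mask $\omega_N$ with reading times $T/N,2T/N,\ldots,T$. Fitting an element of $V_N$ to data is a linear regression with $pN+1$ coefficients.

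\begin{corollary}
If $\omega$ is a continuous universal mask, then $\mathrm{dist}(F,V_N)\to0$ as $N\to\infty$ for every $F\in C(U)$.
\end{corollary}

\begin{proof}
Given $\varepsilon>0$, choose an output \eqref{eq:readout} for $\omega$ within $\varepsilon$ of $F$. Replace $\omega$ by $\omega_N$ and each $s_l$ by the nearest reading time. By Lemma~\ref{lem:solution}~(i), the output changes by at most
\[
  C\sum_{l=1}^m|c_l|\,\bigl(T/N+\|\omega-\omega_N\|_\infty\bigr).
\]
This tends to zero by the uniform continuity of $\omega$.
\end{proof}

Thus one sequence of step masks serves all targets, with the nodes, the delay and the clock cycle unchanged.

\section{Conclusion}\label{sec:conclusion}

We found the least number of nodes with which a fixed time-delay reservoir is universal, for every input dimension and every ratio of delay to clock cycle. We also found the exact number of channels that identical nodes can serve. For $T<\tau<2T$, it is $p-1$ less than the number for incommensurate rates.

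Three questions remain. Our results concern density, and they bound neither the number of virtual nodes nor the size of the readout weights needed for a given accuracy. For rates that are rationally dependent but not all equal, we have only the necessary condition $d\le p(K-1)$. Finally, the polynomial in Theorem~\ref{thm:main}~(i) depends on the mask, so the theorem does not decide how many nodes are needed when the mask is redesigned for each target and accuracy.

\appendix

\section{Dependence of the solution on the mask and the input}

\begin{lemma}\label{lem:solution}
Assume {\rm(A)}, and let $\omega$ be a mask.
\begin{enumerate}[\rm(i)]
\item For each $u$, equation \eqref{eq:dde} has a unique bounded solution on $(-\infty,T]$. The value $x(t)$ is continuous in $u$ and depends only on the inputs applied before time $t$. It is bounded, and Lipschitz in $t$ and in $\omega$ for the uniform norm, with constants independent of $t$, $u$ and $\omega$.
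\item Let $K<\infty$, and set $u_k=0$ for $k>K$. Then the functions $(u_0,\ldots,u_K)\mapsto x(t)$, $t\le T$, have uniformly bounded holomorphic extensions to a common complex neighbourhood of $D^{K+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bounded solutions are the fixed points of
\begin{equation}\label{eq:fixed}
  x(t)=\int_{-\infty}^te^{-\Lambda(t-s)}\sigma\bigl(Wx(s-\tau)+M(s)u_{k(s)}+b(s)\bigr)\,ds.
\end{equation}
The right side is a contraction with constant $L\|W\|/\min_i\lambda_i<1$. This holds for each fixed $u$, and also on the space of bounded continuous maps from $(-\infty,T]$ to $C(U)^p$. Existence, uniqueness and continuity in $u$ follow. The iterates starting from $0$ depend only on past inputs, and so does their limit. The right side is Lipschitz in $\omega$, and hence so is its fixed point. Since $\sigma$ is bounded, \eqref{eq:fixed} bounds $x$, and \eqref{eq:dde} then bounds $x'$.

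(ii) The claim holds for $t\le-KT$, where $x(t)$ is constant in these variables. Suppose that it holds for $t\le t_*$. For real inputs, the arguments of $\sigma$ lie in a compact interval, and $\sigma$ has a bounded holomorphic extension to a complex neighbourhood of that interval. By Cauchy's estimates, after we shrink the neighbourhood of $D^{K+1}$, the arguments of $\sigma$ in \eqref{eq:fixed} stay in the domain of this extension for all $s\le\min(t_*+\tau,T)$. Then \eqref{eq:fixed} proves the claim up to that time. Finitely many steps reach $T$.
\end{proof}

\section{Existence of rough masks}

\begin{lemma}\label{lem:brown}
Let $\mathcal{B}$ be a standard Brownian motion on $[0,T]$ with values in $\R^{p(d+1)}$. Almost surely, $\omega_0+\theta\mathcal{B}$ is a rough mask for every Lipschitz function $\omega_0$ on $[0,T]$ and every $\theta\ne0$. The rough masks form a dense $G_\delta$ subset of the continuous masks.
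\end{lemma}

\begin{proof}
It suffices to check \eqref{eq:rough} for rational $\varepsilon$ and for short intervals $J$ with rational endpoints that avoid $T\Z\cup(\tau+T\Z)$. If $\tau\notin T\Z$ and $J$ is short, then $J$ and $J-\tau$ are disjoint modulo $T$. Thus, in both cases of Definition~\ref{def:rough}, the path built from $\mathcal{B}$ has the increments of a standard Brownian motion on $J$.

Choose disjoint subintervals of $J$ with lengths $h_n\to0$. The increments over them, divided by $\sqrt{h_n}$, are independent standard Gaussian vectors $Z_n$. Almost surely,
\[
  |Z_{n,i}|>1\quad\text{and}\quad\sum_{k\ne i}|Z_{n,k}|<\varepsilon/2
\]
for infinitely many $n$. The time increments and the increments of $\omega_0$ are $O(h_n)=o(\sqrt{h_n})$. Hence \eqref{eq:rough} holds for $\omega_0+\theta\mathcal{B}$ at all large such $n$. There are countably many triples $(i,\varepsilon,J)$, which proves the first claim.

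Lipschitz masks are dense and $\theta$ can be arbitrarily small, so rough masks are dense. For each triple $(i,\varepsilon,J)$, the existence of $s,t$ satisfying \eqref{eq:rough} is an open condition on the mask. The rough masks therefore form a $G_\delta$ set.
\end{proof}

\end{document}
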